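# Second-Order Delay and Throughput Optimal Scheduling for OFDM Broadcast Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimal average delay of a fading OFDM broadcast channel (BC) is determined to second order as the load $1-\epsilon$ tends to one. Fading and arrivals are i.i.d. over time with finite moments, and the number of users is fixed. The ergodic capacity region must satisfy a curvature condition, which is verified for nonsingular Rayleigh and Rician fading. The minimum over all causal policies exceeds the single-server term of order $1/\epsilon$ by a term of order $\log(1/\epsilon)$ if the users carry equal shares of the load, and of order $\epsilon^{-2/3}$ otherwise. Both constants are identified exactly, in closed form for two users. They are attained by throughput-optimal weighted sum rate schedulers which are tuned to the system statistics and whose weights depend only on the queue lengths.

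## I. Introduction

A downlink scheduler has to keep the queues stable whenever this is possible, and it should also keep them short. The first task is solved by maximizing the queue-weighted sum of rates [2]. For the second, Zhou and Wunder [1] gave an algorithm for the weights that empty a given backlog over a static OFDM BC with least delay when no packets arrive. They carried it over to fading channels with arrivals, where they sketched a stability proof and evaluated the delay by simulation. The least achievable delay in that setting was not determined.

Later results mainly concern polyhedral rate regions in heavy traffic. MaxWeight minimizes the workload to first order [3], [4]. Meyn [5] obtained logarithmic regret for the holding cost in a class of scheduling networks. First-order optimality of the response time with known job sizes was recently shown in [6], under resource pooling and further assumptions. Dai [7] allows curved regions and proves optimality on the diffusion scale at a point of maximal sum rate. These results do not give the second-order term at a curved boundary point, where every change of the weights wastes capacity.

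In this paper we find that term. Under the assumptions of Section II, the least long-run average of a positive linear queue cost, such as the average bit delay, is

$$
J^*(\epsilon)=\frac{\gamma\sigma^2}{2\epsilon}+\gamma(\Lambda+o(1))\times
\begin{cases}
\dfrac{2}{\sigma^2}\log\dfrac1\epsilon&\text{for balanced costs},\\[2mm]
\Gamma(\tfrac43)\Big(\dfrac{\sigma^2}{2}\Big)^{1/3}\epsilon^{-2/3}&\text{otherwise}.
\end{cases}\tag{1}
$$

Here $\sigma^2$ is the variance of the workload increments and $\gamma$ is the smallest cost per unit of workload. "Balanced" means that this cost is the same for all users. The constant $\Lambda\in(0,\infty)$ is defined in (10). In particular, for unbalanced costs no policy comes within a logarithmic distance of the first term.

Several ideas come from earlier work. That a queue of size $L$ costs order $L^{-2}$ in efficiency is the mechanism of the power–delay tradeoff of Berry and Gallager [8] and Neely [9]. Weights that vanish at empty queues are used in [5]. We use the drift and transform methods of [4], [11], and our treatment of $\Lambda$ adapts the theory of state-constrained ergodic control of Lasry and Lions [10].

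Section II describes the model, and Section III derives relations satisfied by all stable policies. Section IV contains the lower bound, the scheduler and the main result, Theorem 6. Section V evaluates the constants, and Section VI concludes.

## II. System Model

### A. Physical layer

There are $M\ge2$ users, $K$ subcarriers, unit noise variance and a short-term sum power constraint $\bar P$. The fading vectors $h(n)\in\mathbb C^{MK}$ are i.i.d. The instantaneous capacity region $\mathcal C(h)\subset\mathbb R_+^M$ is compact, convex and downward closed, and it depends continuously on $h$. We assume that $r_{\max}(h)=\max_{r\in\mathcal C(h)}|r|$ has moments of all orders. The ergodic region $\mathcal C_{erg}$ has the support function

$$\Phi(\mu)=\mathbb E\max_{r\in\mathcal C(h)}\mu\cdot r,\qquad\mu\in\mathbb R^M .$$

**Definition 1.** A boundary point $\rho^*>0$ with normal $\nu>0$ is *curved* if

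$$G(z):=\Phi(\nu+z)-(\nu+z)\cdot\rho^*=\tfrac12z^THz+o(|z|^2)\qquad(z\to0)$$

for a positive semidefinite matrix $H$ with kernel $\mathbb R\nu$.

**Theorem 1.** *If $h$ is complex Gaussian with nonsingular covariance, then $\rho^*=\nabla\Phi(\nu)$ is curved for every $\nu>0$.*

*Proof.* Put $n_{ik}=|h_{ik}|^{-2}$. The density $\mathsf p$ of $(n_{ik})$ is continuous, positive on the open orthant, and at most $C\prod n_{ik}^{-2}e^{-1/(Cn_{ik})}$.

For $\mu>0$ the weighted sum rate is maximized as follows [12]. The water level $w$ solves $\sum_k\max_j(\mu_jw-n_{jk})^+=\bar P$. The power layer $[t,t+dt]$ of subcarrier $k$ goes to the user minimizing $(n_{ik}+t)/\mu_i$, provided this minimum is below $w$. That user gains the rate $dt/(n_{ik}+t)$.

Equivalently, user $i$ receives the layer if and only if $t<\bar P$ and $n_{ik}+t<\tau$, where

$$\tau=\mu_i\min\Big\{\min_{j\ne i}\frac{n_{jk}+t}{\mu_j},\ \min_{\mathcal Q}\frac{\bar P-t+\sum_{(j,l)\in\mathcal Q}n_{jl}}{\sum_{(j,l)\in\mathcal Q}\mu_j}\Big\}.$$

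Here $\mathcal Q$ ranges over the nonempty sets of pairs $(j,l)$ with distinct $l\ne k$. The threshold involves only the vector $n'$ of noise levels other than $n_{ik}$, and

$$\partial_i\Phi(\mu)=\sum_k\int_0^{\bar P}\!\!\int\!\!\int_0^{(\tau-t)^+}\frac{\mathsf p(s,n')}{s+t}\,ds\,dn'\,dt .$$

The derivative of the innermost integral with respect to $\log\tau$ is $\mathsf p(\tau-t,n')$, which is bounded by an integrable function of $n'$. Near $\nu$, the function $\log\tau$ is uniformly Lipschitz in $\mu$. It is differentiable at $\nu$ for almost all $n'$, since distinct terms of the minimum involve distinct sets of variables. By dominated convergence, $\nabla\Phi$ is differentiable at $\nu$. Its derivative $H$ is symmetric, and $H\nu=0$ by homogeneity.

For $j\ne i$ we have $\partial_j\log\tau\le0$. The inequality is strict, and $\tau>t$, when $n_{jk}$ is large and the other entries of $n'$ are much larger. Hence $\rho_i^*>0$ and $H_{ij}<0$. Finally,
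$$z^THz=\sum_{i<j}|H_{ij}|\nu_i\nu_j(z_i/\nu_i-z_j/\nu_j)^2$$
vanishes only on $\mathbb R\nu$. ∎

From now on we fix a curved point, for any fading law as above. We multiply the data of user $i$ by $\nu_i/\Phi(\nu)$, which does not change delays. Then

$$\nu=\mathbf 1,\qquad\mathbf 1\cdot\rho^*=1,$$

and $\rho_i^*$ is the share of user $i$ in the load. As $\Phi$ is differentiable at $\mathbf 1$, the maximizer $R(h)$ of $\mathbf 1\cdot r$ over $\mathcal C(h)$ is a.s. unique and $\mathbb ER=\rho^*$. Moreover,

$$G(z)\le C|z|^2\ \text{ for all }z,\qquad G(z)\ge c\,\operatorname{dist}(z,\mathbb R\mathbf 1)^2\ \text{ if }|\mathbf 1+z|_\infty\le2.\tag{2}$$

For the second bound, note that the zeros of $\Phi(\mu)-\mu\cdot\rho^*$ form a convex cone. By Definition 1 it lies in $\mathbb R\mathbf 1$, and it does not contain $-\mathbf 1$. Use the expansion near the ray $\mathbb R_+\mathbf 1$, compactness on the rest of the unit sphere, and homogeneity.

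### B. Medium access control layer

The buffers are unlimited, start empty and obey

$$q(n+1)=[q(n)-r(n)]^++a(n),\qquad r(n)\in\mathcal C(h(n)).$$

A *causal* policy chooses $r(n)$, possibly at random, from $h(n)$ and the past. The arrivals $a(n)\ge0$ are i.i.d. and independent of the fading. Their mean is $\rho=(1-\epsilon)\rho^*$, their covariance is $\Sigma_a+O(\epsilon)$ with $\Sigma_a$ positive definite, and each of their moments is bounded uniformly in $\epsilon$. Independent Poisson packet streams are an example. Put

$$\Sigma=\Sigma_a+\operatorname{Cov}R(h),\qquad\sigma^2=\mathbf 1^T\Sigma\mathbf 1 .$$

For a fixed cost vector $\mathbf c>0$ let

$$J=\limsup_{T\to\infty}\frac1T\sum_{n<T}\mathbb E\,\mathbf c\cdot q(n),$$

and let $J^*(\epsilon)$ be its infimum over causal policies. Write $\mathbf c=\gamma(\mathbf 1+b)$ with $\gamma=\min_i\mathbf c_i$, and number the users so that $b_M=0$. The costs are *balanced* if $b=0$.

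For $\mathbf c_i=1/(M\rho_i^*)$, the long-run version of the average bit delay of [1] is $\bar D=J/(1-\epsilon)$. This factor changes (1) only by $O(1)$, so (1) also gives the minimal delay.

## III. System Stability and Stable Scheduling Policies

### A. Definitions

**Definition 2.** A policy is *throughput-optimal* if $\sup_n\mathbb E|q(n)|<\infty$ for all i.i.d. arrivals that are independent of the fading, have finite moments of all orders, and have their mean in the interior of $\mathcal C_{erg}$.

The delivered data are $\tilde r=\min(r,q)\in\mathcal C(h)$, and the queue increment is $\zeta=a-\tilde r$.

**Definition 3.** A *stationary law* is a law of $(q,h,\tilde r,a)$, with the given marginals for $h$ and $a$, such that:

- $h$ is independent of $q$, and $a$ is independent of $(q,h,\tilde r)$;
- $\tilde r\in\mathcal C(h)$ and $\tilde r\le q$;
- $\mathbb E|q|<\infty$, and $q+\zeta$ has the law of $q$.

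If a causal policy has $J<\infty$, the laws of these variables at a uniformly chosen slot $n<T$ are tight. Every weak limit is a stationary law with $\mathbb E\,\mathbf c\cdot q\le J$.

Write $\Delta\phi=\phi(q+\zeta)-\phi(q)$. Under a stationary law, $\mathbb E\Delta\phi=0$ whenever $\Delta\phi$ is integrable, as one sees by truncating $\phi$.

### B. Characterization of stationary laws

Let $\mathbb E_q$ denote expectation given $q$, and put

$$\ell=\mathbf 1\cdot(R(h)-\tilde r)\ge0,\qquad\bar\ell=\mathbb E_q\ell,\qquad Z=1+|a|+r_{\max}(h).$$

Thus $\ell$ is the capacity lost in one slot. The constants $c,C>0$ do not depend on $q$ or $\epsilon$. For each $\eta>0$ and all small $\epsilon$,

$$|\mathbb E_q\zeta\zeta^T-\Sigma|\le\eta+C_\eta\bar\ell.\tag{3}$$

Indeed, the left side is at most $C\epsilon+C\,\mathbb E_q[(1+r_{\max})|R-\tilde r|]$. Since $R$ is the unique maximizer, the quantity $\max_{r\in\mathcal C(h)}[C(1+r_{\max})|R-r|-j\,\mathbf 1\cdot(R-r)]$ decreases to zero as $j\to\infty$, a.s. and in mean.

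Fix $\kappa\ge1$ and put $x=q+\kappa\mathbf 1$ and $S=\mathbf 1\cdot x$. The two cases are treated together with the following notation.

| | balanced | unbalanced |
|---|---|---|
| $I$ | $\{1,\dots,M-1\}$ | $\{i:b_i>0\}$ |
| $L$ | $S$ | $(S/\epsilon)^{1/3}$ |
| $\alpha$ | $1$ | $1/3$ |
| $\omega$ | $2\sigma^{-2}\epsilon\log(1/\epsilon)$ | $\Gamma(4/3)(\sigma^2\epsilon/2)^{1/3}$ |
| $\mathsf e$ | $\epsilon+\epsilon^2S+S^{-2}$ | $\epsilon+\epsilon^2S+S^{-1}$ |

Let $y=x_I/L$ and $p=S/L^2$. Vectors indexed by $I$ are padded with zeros when needed. In both cases $\epsilon\,b\cdot x=p\,b\cdot y$. The *excess* of a stationary law is

$$\mathcal E=\mathbb E[S\ell]+\epsilon\,\mathbb E[b\cdot x].$$

**Theorem 2.** *For any family of stationary laws with $\epsilon\to0$ we have $\mathbb E\ell=\epsilon$ and*

$$\frac\epsilon\gamma\,\mathbb E\,\mathbf c\cdot q=\frac{\sigma^2}2+\mathcal E+O(\sqrt{\epsilon\mathcal E}).\tag{4}$$

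*If $\mathcal E=O(1)$, then $\mathbb Ep=O(\omega)$ and $\mathbb E\mathsf e=o(\omega)$. If $\mathcal E=O(\omega)$, then $\mathbb Ep=(1+o(1))\omega$.*

*Proof.* We have $\Delta S=X+\ell$, where $X=\mathbf 1\cdot(a-R)$ is independent of $q$ and has mean $-\epsilon$. Hence $\mathbb E\ell=\epsilon\le\mathcal E$.

Let $\chi=-\log$ on $[1,\infty)$, continued along its tangent to the left. It is convex and 1-Lipschitz. The centered variable $X+\epsilon$ has variance bounded below and bounded fourth moment, so $\mathbb P(X+\epsilon\ge c)\ge c$. Therefore $\mathbb E_q\Delta\chi(S)\ge cS^{-2}-\bar\ell-\epsilon$, and

$$\mathbb ES^{-2}=O(\epsilon).\tag{5}$$

From $Z\ell\le\sqrt S\,\ell+CZ^21_{\{Z>\sqrt S\}}$ we get

$$|\mathbb E_q(\Delta S)^2-\sigma^2|\le C(\epsilon+\sqrt S\,\bar\ell+S^{-2}).\tag{6}$$

By (5) and Cauchy–Schwarz, the right side has mean $O(\sqrt{\epsilon\mathcal E})$. Now $\mathbb E\Delta(S^2)=0$ gives (4).

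Next expand $\mathbb E\Delta(S\log S-S)=0$ to second order. The conditional mean of the remainder is $O(S^{-2})$. With (5) and (6) we obtain

$$\tfrac12\sigma^2\,\mathbb ES^{-1}=\epsilon\,\mathbb E\log S-\mathbb E[\ell\log S]+O(\epsilon).\tag{7}$$

If $\mathcal E=O(1)$, then $\mathbb ES=O(1/\epsilon)$ by (4). Jensen's inequality and (7) give $\mathbb ES^{1/3}=O(\epsilon^{-1/3})$ and $\mathbb ES^{-1}=O(\epsilon\log(1/\epsilon))$. The bounds on $\mathbb Ep$ and $\mathbb E\mathsf e$ follow.

Let $\mathcal E=O(\omega)$. For $t>0$, expanding $\mathbb E\Delta e^{-t\epsilon S}=0$ gives

$$(1+t\sigma^2/2)\,\mathbb Ee^{-t\epsilon S}=\epsilon^{-1}\mathbb E[\ell e^{-t\epsilon S}]+o(1)=1+O(\mathcal E)+o(1).$$

So $\epsilon S$ converges in law to an exponential variable of mean $\sigma^2/2$. Since $\mathbb E\epsilon S$ is bounded, the moments of order $1/3$ converge. This settles the unbalanced case.

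The same facts and $S\ge1$ give $\mathbb E\log S\sim\log(1/\epsilon)$. Jensen's inequality for the probability measure with density $\ell/\epsilon$ gives $0\le\mathbb E[\ell\log S]\le\epsilon\log(\mathcal E/\epsilon)$. In the balanced case this is $o(\omega)$, and (7) finishes the proof. ∎

For a smooth function $\phi$ define

$$\mathcal D=\mathbb E_q\Delta\phi+S\bar\ell+\epsilon\,b\cdot x.\tag{8}$$

Its mean under a stationary law is $\mathcal E$ if $\Delta\phi$ is integrable. If $\nabla\phi=Sz+\beta\mathbf 1$, then

$$\mathcal D=S(\mathbf 1+z)\cdot(\rho^*-\mathbb E_q\tilde r)+Q+p\,b\cdot y-\epsilon S\,z\cdot\rho^*+\beta(\bar\ell-\epsilon),\tag{9}$$

where $Q=\mathbb E_q[\Delta\phi-\nabla\phi\cdot\zeta]$.

Along the segment from $q$ to $q+\zeta$, each of $x_i$, $S$, $L$ changes by a factor between $1/(CZ)$ and $CZ$, with $C$ independent of $\kappa$. Derivative bounds that are sums of products of powers of these quantities therefore also bound the mean Taylor remainders.

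## IV. Delay-Optimal Scheduling Policy

### A. The limiting subproblem

In the unbalanced case let $\Omega=(0,\infty)^I$ and

$$A=\Sigma_{II},\qquad B(y)=\tfrac12|y|^2-\kappa\sum_{i\in I}\log y_i .$$

In the balanced case let $\Omega=\{y\in(0,\infty)^I:\mathbf 1\cdot y<1\}$ and

$$A(y)=\operatorname{Cov}\big(\xi_I-(\mathbf 1\cdot\xi)y\big),\qquad B(y)=-\kappa\sum_{i\in I}\log y_i-\kappa\log(1-\mathbf 1\cdot y),$$

where $\xi$ has covariance $\Sigma$. The matrices $A$ and $H_{II}$ are uniformly positive definite on $\bar\Omega$. With $|v|_H^2=v^THv$, define

$$\mathcal Af=\tfrac12\operatorname{tr}(A\nabla^2f)-\tfrac12|\nabla f|_H^2+b\cdot y,\qquad
\Lambda=\sup_{f\in C_c^\infty(\mathbb R^I)}\ \inf_{y\in\Omega}\mathcal Af(y).\tag{10}$$

The three terms of $\mathcal A$ account for the noise, the capacity lost to curvature and the surplus holding cost.

Let $d=\operatorname{dist}(y,\partial\Omega)$. Then $\operatorname{tr}(A\nabla^2B)\le C(1+\kappa d^{-2})$ and $|\nabla B|^2\ge c(\kappa^2d^{-2}+|y|^2)-C_\kappa$, with $c,C$ independent of $\kappa$. We take $\kappa$ so large that, outside a compact subset of $\Omega$,

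$$\operatorname{tr}(A\nabla^2B)+2b\cdot y\le\tfrac12|\nabla B|_H^2.\tag{11}$$

In particular $\mathcal AB\le0$ there.

**Theorem 3.**

*(a) $0<\Lambda<\infty$. If $u$ is smooth with compact sublevel sets on a nonempty open set $\Omega'\subset\Omega$, then $\Lambda\le\sup_{\Omega'}\mathcal Au$.*

*(b) If $u$ is smooth and $\mathcal Au$ equals a constant $\lambda$ on $\Omega$, then $\lambda\le\Lambda$.*

*(c) For every $\lambda>\Lambda$ there is $g\in C_c^\infty(\Omega)$ with $\mathcal A(B+g)\le\lambda$ on $\Omega$.*

*(d) Let $b\ne0$, and obtain $b^t$ by replacing the zeros among $b_1,\dots,b_{M-1}$ by $t>0$. Then $\limsup_{t\to0}\Lambda(b^t)\le\Lambda(b)$.*

*Proof.* (a) For $f\in C_c^\infty(\mathbb R^I)$, the function $u-f$ attains its minimum, and $\mathcal Af\le\mathcal Au$ at that point. The choice $u=B$ gives $\Lambda<\infty$. A small multiple of a test function equal to $|y|^2$ on the unit ball gives $\Lambda>0$.

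For (b) and (c) we need Bernstein's gradient estimate. Suppose that $\mathcal Au=\theta u+U$ on a closed ball in $\Omega$ with center $y_0$ and radius $\varrho\le1$. Suppose also that $\theta\ge0$ and $|\theta u+U|+|\nabla U|\le C$. Then

$$|\nabla u(y_0)|^2\le C'(\varrho^{-2}+|y_0|).\tag{12}$$

To see this, put $w=|\nabla u|^2$. The equation and its derivative give

$$|\nabla^2u|\ge cw-C(1+|y_0|),\qquad\operatorname{tr}(A\nabla^2w)\ge c|\nabla^2u|^2-C\sqrt w\,|\nabla w|-C(1+w).$$

Let $\psi=1-|y-y_0|^2/\varrho^2$. At a positive maximum of $\psi^2w$ we have $|\nabla w|\le Cw/(\varrho\psi)$ and $\operatorname{tr}(A\nabla^2w)\le Cw/(\varrho\psi)^2$. Hence, at that point,
$$w^2\le C\big[(1+|y_0|)^2+w^{3/2}/(\varrho\psi)+w/(\varrho\psi)^2\big].$$
This implies (12).

(b) Fix a small $\eta>0$. In the balanced case, (12) and the rescaled interior $W^{2,p}$ and Schauder estimates [13] give $|\nabla u|^2+|\nabla^2u|\le Cd^{-2}$. For small $k>0$ we have $\mathcal A(kB)\ge cd^{-2}$. Since $\mathcal A$ is concave, $\tilde u=(1-\eta)u+\eta kB$ satisfies $\mathcal A\tilde u\ge(1-\eta)\lambda+c\eta d^{-2}$.

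Fix $y_0\in\Omega$, and put $y'=y+s(y_0-y)$ and $f(y)=\tilde u(y')$. Then $f$ is smooth near $\bar\Omega$, and $|\mathcal Af(y)-\mathcal A\tilde u(y')|\le Cs\,d(y')^{-2}$. Small $s>0$ gives $\Lambda\ge(1-\eta)\lambda$.

In the unbalanced case put $\tilde u(y)=u(y+\eta\mathbf 1)$. Then $\mathcal A\tilde u=\lambda':=\lambda-\eta\,b\cdot\mathbf 1$. By (12), $|\nabla\tilde u|\le C(1+|y|)^{1/2}$ and $|\tilde u|\le C(1+|y|)^{3/2}$ on $\bar\Omega$. Take a smooth $\psi$ decreasing from $1$ on $(-\infty,1]$ to $0$ on $[2,\infty)$, and put $\psi_j=(1-\eta)\psi(j^{-1}\log|y|)$. The product rule and $\psi_j^2\le\psi_j$ give

$$\mathcal A(\psi_j\tilde u)\ge\psi_j\lambda'+\eta\,b\cdot y-Cj^{-1}|y|\,1_{\{\log|y|\ge j\}}.$$

For large $j$ this is at least $(1-\eta)\lambda'$ on $\Omega$. In both cases let $\eta\to0$.

(c) For large $j$ the set $\Omega_j=\{B<j\}$ is smooth, bounded and convex. Consider

$$\mathcal A(B+v_j)=\lambda+v_j/j\ \text{ in }\Omega_j,\qquad v_j=0\ \text{ on }\partial\Omega_j .$$

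A uniformly elliptic semilinear Dirichlet problem with smooth data and at most quadratic growth in the gradient has a solution between any ordered pair of sub- and supersolutions [14]. Large negative and positive constants form such a pair. So $v_j$ exists, and it is smooth by elliptic regularity.

At a positive maximum of $v_j$ we have $\lambda+v_j/j\le\sup\mathcal AB$. At an interior minimum of $u_j=B+v_j$ we have $\lambda+v_j/j\ge0$. Hence $u_j\ge\min B-\lambda j$ throughout $\Omega_j$. Since $B\le j$ there, $|v_j|/j\le C$.

Apply (12) with $\theta=1/j$ and $U=\lambda-B/j$. The gradients $\nabla u_j$ are locally bounded, uniformly in $j$. By interior regularity, a subsequence of $u_j-u_j(y_0)$ converges in $C^2_{loc}$ to a solution of $\mathcal Au=\lambda'$, where the constant $\lambda'$ is the locally uniform limit of $\lambda+v_j/j$. By (b), $\lambda'\le\Lambda<\lambda$. Thus $v_j\to-\infty$ locally uniformly along this subsequence.

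The set $\{\mathcal AB\ge\lambda\}$ is compact by (11). Fix $v=v_j$ such that this set lies in $\Omega_j$ and $v\le-2$ on it. Choose $k$ with $kA\ge H_{II}$. Let $\chi$ be the smooth function with $\chi=0$ on $[-1,\infty)$, $\chi'=1$ on $(-\infty,-2]$, and $\chi'(s)=1/(1+e^{k\tan\pi(s+3/2)})$ in between. Then $\chi''\le-k\chi'(1-\chi')$.

Put $g=\chi(v)$, extended by zero. On $\Omega_j$,

$$\mathcal A(B+g)=(1-\chi')\mathcal AB+\chi'\mathcal A(B+v)+\tfrac12\chi''|\nabla v|_A^2+\tfrac12\chi'(1-\chi')|\nabla v|_H^2 .$$

The last two terms have a nonpositive sum. Where $\chi'>0$ we have $v<0$, so $\mathcal A(B+v)<\lambda$. Where $\chi'<1$, and outside $\Omega_j$, we have $\mathcal AB<\lambda$. This proves (c).

(d) Take $\lambda>\Lambda(b)$ and $g$ from (c). Choose $s_0$ so that $g=0$ and (11) holds on $\{B\ge s_0\}$. Let $\chi$ now be smooth and convex, equal to the identity up to $s_0$, and such that $1/\chi'$ decreases to zero at some $s_1$ with slope at least $-\eta$. Then $\chi''\le\eta\chi'^2$, and $\chi\to\infty$ at $s_1$. For small $\eta$, on $\{s_0\le B<s_1\}$,

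$$\mathcal A\chi(B)\le\big(\tfrac14\chi'-\tfrac12\chi'^2\big)|\nabla B|_H^2+\tfrac12\eta\chi'^2|\nabla B|_A^2\le0 .$$

So $\hat f=\chi(B)+g$ has compact sublevel sets on the bounded set $\{B<s_1\}$, and $\mathcal A\hat f\le\lambda$ there.

Let $I'=\{1,\dots,M-1\}\setminus I$, which we may assume nonempty. On $(1,2)^{I'}$ let $\hat B(v)=-k\sum_i\log((v_i-1)(2-v_i))$ with $k$ large. Put

$$u(y_I,y_{I'})=\hat f(y_I)+\hat B\big((y_{I'}-H_{I'I}H_{II}^{-1}y_I)/j\big).$$

For large $j$ the domain of $u$ lies in the positive orthant. The gradients of the two summands are $H$-orthogonal. As in (11), the derivative terms of the second summand contribute at most $C/j^2$. Hence the operator for $b^t$, applied to $u$, is at most $\lambda+C/j^2+Ctj$. Use (a), and let $t\to0$, then $j\to\infty$, then $\lambda\downarrow\Lambda(b)$. ∎

### B. A lower bound for all causal policies

For smooth $f$, direct differentiation gives

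$$\nabla[Sf(y)]=\frac SL\nabla f+(f-\alpha\,y\cdot\nabla f)\mathbf 1,\qquad
\operatorname{tr}\big(\Sigma\nabla^2[Sf(y)]\big)=p\operatorname{tr}(A\nabla^2f)+E_f.\tag{13}$$

Here $E_f=0$ in the balanced case. Otherwise $E_f=O(1/L+1/S)$, locally uniformly in $y$. If $f$ has compact support, then also

$$|\nabla^j[Sf(y)]|\le CS(1/L+1/S)^j,\qquad j=2,3.\tag{14}$$

**Theorem 4.** $J^*(\epsilon)\ge\dfrac\gamma\epsilon\Big[\dfrac{\sigma^2}2+(\Lambda-o(1))\,\omega\Big]$.

*Proof.* By (4) and $\epsilon=o(\omega)$, it suffices to show $\liminf\mathcal E/\omega\ge\Lambda$ for stationary laws. We may assume $\mathcal E=O(\omega)$.

Fix $f\in C_c^\infty(\mathbb R^I)$ and $\eta>0$. Apply (9) to $\phi=Sf(y)$, with $z=\nabla f/L$ and bounded $\beta$. Since $h$ is independent of $q$, we have $\mathbb E_q\tilde r\in\mathcal C_{erg}$. The first term of (9) is therefore at least

$$-SG(z)\ge-\tfrac12p|\nabla f|_H^2-\eta p-C_\eta\mathsf e .$$

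This follows from Definition 1 for large $L$. For bounded $L$ it follows from (2) and $p/L\le\mathsf e$.

In the unbalanced case $1/L=\sqrt{p/S}\le\eta p+\mathsf e/\eta$. So (3), (13) and (14) give, in both cases,

$$Q\ge\tfrac12p\operatorname{tr}(A\nabla^2f)-C\eta p-C_\eta\big(\mathsf e+(1+p)\bar\ell\big).$$

Moreover,

$$\epsilon S/L=\sqrt{p\,\epsilon^2S}\le\eta p+\mathsf e/\eta.\tag{15}$$

Altogether, $\mathcal D\ge p(\mathcal Af(y)-C\eta)-C_\eta(\mathsf e+(1+p)\bar\ell)$.

As $p\le1+\epsilon^{2/3}S$, the mean of $(1+p)\bar\ell$ is at most $2\epsilon+\epsilon^{2/3}\mathcal E=o(\omega)$. Taking expectations and using Theorem 2, we get $\liminf\mathcal E/\omega\ge\inf_\Omega\mathcal Af-C\eta$. Let $\eta\to0$ and take the supremum over $f$. ∎

### C. The scheduler for dynamic channels

Assume first that $I=\{1,\dots,M-1\}$. That is, the costs are balanced or the cheapest user is unique. Fix $g\in C_c^\infty(\Omega)$. Put $F=g$ in the balanced case and $F=\frac12|y|^2+g$ otherwise, and let

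$$\phi=SF(y)-\kappa S\sum_{i=1}^M\log\frac{x_i}S,\qquad V=\tfrac12S^2+\phi+\|g\|_\infty^2\ \ge\ \tfrac14S^2 .$$

**Algorithm 1.** In each time slot:

1. Compute $x,S,L,y,V$ from the current queue lengths.
2. If $V\le\epsilon^{-5/4}|x|$ (*regular mode*), set
$$\mu_i=\frac{q_i}{q_i+\kappa}+\frac{\partial_iF(y)}L,\qquad\text{where }\partial_MF=0.$$
Otherwise (*fallback mode*), set $\mu=x$.
3. Transmit at a rate $r\in\arg\max_{r'\in\mathcal C(h)}\mu\cdot r'$, using a fixed measurable rule for ties.

**Theorem 5.** *Let $\kappa$ exceed a constant that does not depend on $g$ or $\epsilon$. Algorithm 1 is throughput-optimal for every fixed value of its parameter $\epsilon$. Under the arrivals of Section II-B it satisfies*

$$J\le\frac\gamma\epsilon\Big[\frac{\sigma^2}2+(\lambda+o(1))\,\omega\Big],\qquad\lambda=\sup_\Omega\mathcal A(B+g).$$

*Proof.* By (11) and Theorem 3(a), $0<\lambda<\infty$.

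*Step 1: stability.* The unused rate satisfies $0\le r_i-\tilde r_i\le Z1_{\{q_i<Z\}}$. So in fallback mode, for arrivals of any mean $\rho$,

$$x\cdot\mathbb E_q\zeta\le x\cdot\rho-\Phi(x)+C.\tag{16}$$

Regular mode implies $S\le4\epsilon^{-5/4}$. If $\rho$ is interior to $\mathcal C_{erg}$, then (16) gives $\mathbb E_q\Delta|x|\le-c_\rho<0$ outside a bounded set.

An adapted nonnegative sequence with a fixed initial value, uniformly negative drift above a threshold, and uniformly bounded conditional $j$-th absolute moments of its increments ($j>2$) has uniformly bounded moments of every order below $j-1$ [15]. Hence all moments of $S$ are bounded in time.

*Step 2: a coarse bound in regular mode.* In Steps 2 and 3 we prove that, for each $\eta>0$ and all small $\epsilon$,

$$\mathcal D\le(\lambda+\eta)p+C_\eta\mathsf e\quad\text{in regular mode}.\tag{17}$$

For bounded $S$ this holds because $\mathcal D\le C$ and $\mathsf e\ge S^{-2}$. So let $S$ be large and $\epsilon$ small. Then $(1+|y|)/L\le1/L+p=o(1)$, since $S\le4\epsilon^{-5/4}$. In particular $|\mu|_\infty\le2$.

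Identity (9) holds with $z=\mu-\mathbf 1$ and $\beta=\phi/S+\kappa M-\alpha\,y\cdot\nabla F$. Its first term equals $-SG(z)+S\,\mathbb E_q\mu\cdot(r-\tilde r)$. Put

$$N=\sum_{i=1}^Mx_i^{-2},\qquad m=N+\frac{1+|y|^2}{L^2},\qquad m_0=L^{-2}+S^{-2}.$$

We bound the terms of (9) in turn. The constants $c_0,C_0$ do not depend on $\kappa$ or $g$.

(i) *Curvature.* We have $z_i=-\kappa/x_i+\partial_iF/L$, and $y_i/(x_iL)=L^{-2}$ for $i\in I$. Hence
$$\tfrac12(\kappa^2N+|y|^2/L^2)-Cm_0\le|z|^2\le Cm.$$
Also $z_M\le0$, while $z_i\ge-C\sqrt{m_0}$ for a user with $x_i\ge S/M$. Thus $|z|_\infty\le\max z_i-\min z_i+C\sqrt{m_0}$. By (2),

$$G(z)\ge c_0(\kappa^2N+|y|^2/L^2)-Cm_0 .$$

(ii) *Unused rate.* If $q_i<Z$, then $x_i\le2\kappa Z$. Consequently

$$\frac{q_i}{x_i}(r_i-\tilde r_i)\le\frac{2\kappa Z^3}{x_i^2},\qquad\mathbb E_q(r_i-\tilde r_i)\le Cx_i^{-3}.\tag{18}$$

So $\mathbb E_q\mu\cdot(r-\tilde r)\le C_0\kappa N+o(m)$.

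(iii) *Second-order term.* For $j=2,3$, the $j$-th derivatives of the logarithmic part of $\phi$ are at most $C_0\kappa SN^{j/2}$. The part $SF(y)$ satisfies (14). For its quadratic term this follows from $S|y|^2=\epsilon^{2/3}S^{1/3}|x_I|^2$ and $|x|\le S$. Therefore $Q\le C_0\kappa SN+CSm_0$.

(iv) *Lost capacity.* The vector $v=\mathbb E_qr-\rho^*$ satisfies $(\mathbf 1+z)\cdot v=G(z)$ and $(\mathbf 1+2z)\cdot v\le G(2z)$. So $-\mathbf 1\cdot v\le G(2z)$, and (2) and (18) give $\bar\ell\le Cm$. Further, $-C\le\beta\le C(\log S+|y|^2)=o(S)$, because $|y|^2/S\le p$. Hence $\beta(\bar\ell-\epsilon)\le o(Sm)+C\epsilon$.

(v) *Remaining terms.* For any $\eta'>0$,
$$p\,b\cdot y+\epsilon S|z|\le\eta'Sm+C_{\eta'}(p+\epsilon^2S).$$

Choose $\kappa\ge4C_0/c_0$ and $\eta'$ small. Adding the five bounds gives

$$\mathcal D\le-cSm+CSm_0+C\mathsf e.\tag{19}$$

*Step 3: the sharp bound.* By (19), there is $C_1$ such that (17) holds whenever $m\ge C_1m_0$. Let $t=S$ in the balanced case and $t=S/L$ otherwise. If $t$ is bounded, then $Sm_0\le C\mathsf e$, and (17) again follows from (19).

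It remains to consider $m\le C_1m_0$ with $t\to\infty$ and $\epsilon\to0$. Then $L\to\infty$ and $m\le2C_1/L^2$. So $x_i\ge cL$ for all $i$, and $y$ stays in a compact subset of $\Omega$. Let $f=B+g$.

In the balanced case, $\phi=Sf(y)$ and $z=\nabla f/L-(\kappa/x_M)\mathbf 1$. In the unbalanced case, $x_M\ge S/2$ and $z=\nabla f/L+O(1/S)$, and the function

$$\phi-Sf(y)=\kappa(M-1)S\log(S/L)-\kappa S\log(x_M/S)$$

has Hessian $O(1/S)$. In that case $1/S$ and $1/L$ are $o(p)$.

Since $H\mathbf 1=0$, in both cases $SG(z)=\frac12p|\nabla f|_H^2+o(p)$. We have $\bar\ell=O(L^{-2})$, and by (iii) the third-order remainder is $O(p/L)$. So (3) and (13) give $Q=\frac12p\operatorname{tr}(A\nabla^2f)+o(p)$. By (18) the unused rate contributes $O(p/L)$. With (iv), identity (9) becomes

$$\mathcal D\le p(\mathcal Af(y)+o(1))+C\epsilon S/L+C\epsilon .$$

Together with (15), this proves (17).

*Step 4: the fallback mode is rare.* Everywhere $|\nabla\phi|\le CS(1+p)$, and so $|\mathcal D|\le CS^2$. For $S\le4\epsilon^{-5/4}$ we have $V\le CS^2$ and $|\Delta V|\le CSZ^3$. In particular, fallback mode implies $S\ge c\epsilon^{-5/4}$.

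In regular mode, (8) and (17) give $\mathbb E_q\Delta V\le C-\epsilon S$. Hence

$$\mathbb E_q\Delta(V^8)\le CS^{14}-c\epsilon S^{15}\le C\epsilon^{-14}.$$

In fallback mode, (16) and $\Phi(x)\ge x\cdot\rho^*$ give

$$\mathbb E_q\Delta(\epsilon^{-10}|x|^8)\le-c\epsilon^{-9}S^7\le-c\epsilon^{-61/4}S^2 .$$

The drift of $\min(V^8,\epsilon^{-10}|x|^8)\ge0$ is at most the drift of the function that currently attains the minimum. Summing over time, we find that the long-run average of $\mathbb E[S^21_{\text{fallback}}]$ is $O(\epsilon^{5/4})$.

*Step 5: averaging.* By the moment bounds of Step 1, there is a limiting stationary law with $\mathbb E\,\mathbf c\cdot q=J$. Along the same sequence of horizons, the time averages of $S\ell$, $b\cdot x$, $p$ and $\mathsf e$ converge in expectation, and that of $\Delta\phi$ tends to zero. Averaging (17) and using Step 4 gives

$$\mathcal E\le(\lambda+\eta)\mathbb Ep+C_\eta\mathbb E\mathsf e+O(\epsilon).\tag{20}$$

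Since $p+\mathsf e\le3+2\epsilon^2S$, (4) and (20) yield $\mathcal E\le C+C\epsilon\mathcal E$. So $\mathcal E=O(1)$. Theorem 2 and (20) then give $\mathcal E=O(\omega)$, and a second application gives $\limsup\mathcal E/\omega\le\lambda+\eta$. Let $\eta\to0$ and use (4). ∎

**Theorem 6.** *Let $\rho^*$ be curved and let fading and arrivals be as in Section II. For every $\mathbf c>0$, expansion (1) holds as $\epsilon\to0$, with $\Lambda\in(0,\infty)$ given by (10). It is attained by throughput-optimal weighted sum rate policies, one for each $\epsilon$, whose weights are functions of the queue lengths only.*

*Proof.* The lower bound is Theorem 4. Let $\lambda>\Lambda$. If $I=\{1,\dots,M-1\}$, Theorems 3(c) and 5 give schedulers with coefficient at most $\lambda$ in place of $\Lambda$.

Otherwise, use Theorem 3(d) to choose $t>0$ with $\Lambda(b^t)<\lambda$, and run the scheduler for $b^t$. Since $b\le b^t$, and $\gamma$ and $\omega$ are unchanged, the same bound holds. Finally let $\lambda$ decrease to $\Lambda$ sufficiently slowly as $\epsilon\to0$. ∎

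Thus the separation proposed in [1], with weights chosen independently of the current fading state, loses nothing to second order. By Theorem 5, the explicit choice $g=0$ already achieves the optimal order of the second term.

## V. Evaluation of the Constants

By Theorem 3(a) and (b), a solution of $\mathcal Au=\lambda$ on $\Omega$ with compact sublevel sets has $\lambda=\Lambda$.

*One expensive user.* Let $b\ne0$ and $I=\{1\}$, with any $M\ge2$. The substitution $u=-(\Sigma_{11}/H_{11})\log\psi$ turns the equation into

$$-\frac{\Sigma_{11}^2}{2H_{11}}\psi''+b_1y\psi=\lambda\psi .$$

A scaled Airy function, shifted so that its largest zero $-a_1=-2.3381\ldots$ lies at the origin, is positive on $(0,\infty)$ and vanishes at both ends. Hence

$$\Lambda=a_1\Big(\frac{b_1^2\Sigma_{11}^2}{2H_{11}}\Big)^{1/3}.$$

*Two balanced users.* The equation $Au''=2\lambda+H_{11}u'^2$ on $(0,1)$ is solved by

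$$u'(y)=-\sqrt{2\lambda/H_{11}}\,\cot\Big(\sqrt{2\lambda H_{11}}\int_0^y\frac{ds}{A(s)}\Big).$$

The function $u$ tends to $+\infty$ at both ends if the argument of the cotangent equals $\pi$ at $y=1$. Here $A(y)=\operatorname{Var}((1-y)\xi_1-y\xi_2)$, so $\int_0^1ds/A(s)=\vartheta/\sqrt{\det\Sigma}$ with $\vartheta=\arccos(-\Sigma_{12}/\sqrt{\Sigma_{11}\Sigma_{22}})$. Therefore

$$\Lambda=\frac{\pi^2\det\Sigma}{2H_{11}\vartheta^2}.$$

As an example take $K=1$, two independent unit-mean Rayleigh fading gains, and independent, identically distributed arrival streams. Let $C_s=\mathbb E\log(1+\bar P\max_i|h_i|^2)$ be the sum capacity in nats. The formula in the proof of Theorem 1 gives, in normalized units,

$$H_{11}=\frac{\bar P}{C_s}\int_0^\infty n^{-4}e^{-2/n}\,dn=\frac{\bar P}{4C_s}.$$

Since $R_1R_2=0$ and $\mathbb ER_i=1/2$, we have $\Sigma_{12}=-1/4$. With $s=4\Sigma_{11}>1$, the minimal average bit delay in slots is

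$$\bar D^*=\frac{s-1}{4\epsilon}+(1+o(1))\,\frac{\pi^2C_s(s+1)}{2\bar P\arccos^2(1/s)}\,\log\frac1\epsilon .$$

## VI. Conclusion

For i.i.d. fading and arrivals we have determined the first two terms of the minimal delay at curved boundary points, and given throughput-optimal schedulers that attain both. The optimality is asymptotic in the load, and the schedulers use the channel and traffic statistics.

Apart from Theorem 1 and the last example, only the general properties of $\mathcal C(h)$ listed in Section II-A were used. Theorem 6 therefore also holds for MIMO uplink and downlink channels with these properties, at every boundary point that satisfies Definition 1.

## References

[1] C. Zhou and G. Wunder, "Delay and throughput optimal scheduling for OFDM broadcast channels," arXiv:cs/0703038, 2007.

[2] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Autom. Control*, vol. 37, 1992.

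[3] A. L. Stolyar, "MaxWeight scheduling in a generalized switch: State space collapse and workload minimization in heavy traffic," *Ann. Appl. Probab.*, vol. 14, 2004.

[4] A. Eryilmaz and R. Srikant, "Asymptotically tight steady-state queue length bounds implied by drift conditions," *Queueing Syst.*, vol. 72, 2012.

[5] S. Meyn, "Stability and asymptotic optimality of generalized MaxWeight policies," *SIAM J. Control Optim.*, vol. 47, 2009.

[6] R. Xie, Z. Scully, R. Righter, and I. Grosof, "Optimal scheduling in generalized switch in heavy traffic," arXiv:2609.17735, 2026.

[7] W. Dai, "Optimal rate scheduling via utility-maximization for J-user MIMO Markov fading wireless channels with cooperation," arXiv:1106.4386, 2011.

[8] R. Berry and R. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[9] M. J. Neely, "Optimal energy and delay tradeoffs for multiuser wireless downlinks," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

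[10] J.-M. Lasry and P.-L. Lions, "Nonlinear elliptic equations with singular boundary conditions and stochastic control with state constraints," *Math. Ann.*, vol. 283, 1989.

[11] D. Hurtado-Lange and S. T. Maguluri, "Transform methods for heavy-traffic analysis," *Stoch. Syst.*, vol. 10, 2020.

[12] D. Tse, "Optimal power allocation over parallel Gaussian broadcast channels," in *Proc. IEEE ISIT*, 1997. See also L. Li and A. Goldsmith, "Capacity and optimal resource allocation for fading broadcast channels, Part I," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

[13] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed. Springer, 1983.

[14] H. Amann and M. G. Crandall, "On some existence theorems for semi-linear elliptic equations," *Indiana Univ. Math. J.*, vol. 27, 1978.

[15] R. Pemantle and J. S. Rosenthal, "Moment conditions for a sequence with negative drift to be uniformly bounded in $L^r$," *Stochastic Process. Appl.*, vol. 82, 1999, Theorem 1.
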